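# Asymptotic Optimality and the Rate Region of Subset Random Sampling on Tori and Dense Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subset random sampling selects a fraction $\alpha$ of the vertices and a fraction $\beta$ of the instants of a finite time-vertex graph signal (FTVGS), and observes a fraction $\gamma$ of the resulting submatrix. We determine how much of a signal it captures as the numbers of vertices and instants both grow. The results hold on tori and on graphs with an asymptotically free eigenbasis, such as dense Erdős–Rényi graphs. For every Jordan measurable joint spectral support $\Lambda$, the stably captured dimension per entry is $\min\{\rho_\Lambda(\alpha,\beta),\alpha\beta\gamma\}$, where $\rho_\Lambda$ is a limiting generic rank. No scheme that compresses vertices and instants by separate linear maps captures more, even if it is designed for $\Lambda$. A decoder that does not know $\Lambda$ asymptotically attains the optimal error for white Gaussian signals on $\Lambda$. For a diagonal chain of at least four equal bands, we compute $\rho_\Lambda$ in closed form. The rate region is then bounded by an arc of the Landau hyperbola and two infinite staircases.

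## I. Introduction

Data recorded by $N$ networked sensors at $T$ instants form an $N\times T$ matrix, called an FTVGS. Its joint time-vertex Fourier transform (JFT) [3] often occupies a small part of the frequency plane, which makes recovery from few samples possible.

Sampling has three separate costs: the sensors installed, the instants at which they operate, and the values stored. Sheng, Shu, Feng and Hu [1], [2] introduced subset random sampling to reduce all three without knowing the spectral support. They asked when the signal can be recovered although whole rows and columns are never seen.

Low rank, incoherence and bounded differences cannot answer this question alone. Slightly rescaling an unobserved row of the all-ones matrix preserves all three properties and changes no sample. We therefore use the spectral structure that motivates [1], and ask two questions. Which rates suffice for a given support? What is lost by choosing sensors and instants at random, without knowing that support?

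We answer both asymptotically, on tori and on graphs with an asymptotically free eigenbasis.

1. **Random selection loses nothing** (Theorem 1). For every Jordan measurable support, it stably captures as many dimensions as the best separable linear scheme. The competing scheme may know the support and may mix all vertices, and all instants, before measuring.
2. **The decoder need not know the support either** (Theorem 2). This holds for white Gaussian signals at all rates. On tori and at sufficient rates, it also holds for every signal with a spectral guard band and no dominant row or column.
3. **Counting samples and bandwidths does not give the rate region** (Theorem 3). For a diagonal chain of at least four equal bands, the region has infinitely many corners.

## II. Related Works

For a known support, separate sampling [4] uses as many vertices and instants as the two projections of the support. Critical sampling [5], [6] thins this grid to the joint bandwidth, which is the analogue of Landau's rate [7]. In [5] the projection bandwidths are also stated to be necessary. They are for rectangular supports, but fewer vertices and instants suffice for the diagonal supports of Section V. Necessary densities for separately sampled channels appear in [6], [8].

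In one dimension, universal sampling sets and blind reconstruction are well studied [9]–[11]. Lyons [12] used von Neumann dimension to study random uniqueness sets of determinantal processes. The factor-two penalty for blind sampling in [10] concerns one pattern serving all signals. Our guarantees hold for each signal with high probability.

The generic rank used below is the rank function of the tensor matroid [13]. A one-sided relaxation of it is studied in [14], and ranks in two commuting families of noncommuting variables in [15]. The formula in Lemma 1 has the form of the noncommutative rank formula [16]. The closest result is that of Arizmendi, Cébron, Speicher and Yin [17]: free variables maximize the rank of matrix polynomials. Fourier bands and random instants are not free. We show that they maximize the relevant rank nevertheless, even with operator coefficients, which lets both dimensions grow at arbitrary relative speeds.

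Lemma 2 adapts the area-theorem argument of Kudekar et al. [18]. The algebra in Theorem 3 is the classical reflection calculus for quivers [19], [20]. Our contribution there is to show that it governs random sampling.

## III. Model

Write an FTVGS as $\mathbf X=\Psi_{\mathcal G}\mathbf F\Psi_{\mathcal T}^{\mathsf T}\in\mathbb C^{N\times T}$. Here $\Psi_{\mathcal G}$ is a unitary graph Fourier basis and $\Psi_{\mathcal T}$ is the unitary DFT basis.

Let $\mathbb T=[0,1)$ be the circle. Temporal mode $t$ has frequency $t/T$. On the torus $\mathbb Z_m^d$, with $N=m^d$, we use the characters, whose frequencies form a grid in $\mathbb T^d$. On any other graph we put $d=1$ and give mode $s$ the frequency $s/N$.

A *support* is a fixed Jordan measurable set $\Lambda\subset\mathbb T^d\times\mathbb T$, meaning that its boundary has measure zero. Its measure is $|\Lambda|$. Let $\Lambda_{N,T}$ be the set of mode pairs with frequency in $\Lambda$. Let $W_\Lambda$ be the space of signals with $\mathbf F$ supported on $\Lambda_{N,T}$, and $P_\Lambda$ the orthogonal projection onto it. Throughout, $\min\{N,T\}\to\infty$, while $d$ and the rates $\alpha,\beta\in(0,1)$, $\gamma\in(0,1]$ are fixed.

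**Assumption 1.** One of the following holds.

(a) *Torus.* The vertex set is $\mathbb Z_m^d$ and $\Psi_{\mathcal G}$ is its character basis. This covers cycles, circulant graphs and periodic grids.

(b) *Free eigenbasis.* For each $n$, let $p_s$ project onto the graph frequencies in $[(s-1)/n,s/n)$. Give the vertices independent uniform labels in $[n]$, and let $c_i$ project onto the vertices with label $i$. The expected normalized traces of all words in these matrices converge to those of two freely independent families.

Case (b) covers $G(N,p)$ with fixed $0<p<1$, with adjacency eigenvectors ordered by eigenvalue. Indeed, the centered and scaled adjacency matrix is asymptotically free from the diagonal label matrices [21, Thm. 5.4.5]. Centering is a rank-one change plus a scalar. Since the semicircle law has no atoms, each $p_s$ is approximated in normalized Frobenius norm by continuous functions of that matrix. For random graphs, probabilities and expectations below include the graph.

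A *separable scheme* with rates $(\alpha,\beta,\gamma)$ observes $\mathcal A(\mathbf A\mathbf X\mathbf B^{\mathsf T})$, where

- $\mathbf A$ has at most $(\alpha+o(1))N$ rows;
- $\mathbf B$ has at most $(\beta+o(1))T$ rows;
- $\mathcal A$ is a linear map with at most $(\alpha\beta\gamma+o(1))NT$ outputs.

These maps may depend on the graph and on $\Lambda$, but not on $\mathbf X$.

For a finite pattern $\Omega$ of matrix positions, let $r(\Omega;a,b)$ be the largest rank of $\mathbf F\mapsto\mathbf A\mathbf F\mathbf B^{\mathsf T}$ on matrices supported on $\Omega$, where $\mathbf A$ and $\mathbf B$ have $a$ and $b$ rows. Generic matrices attain this maximum. Define

$$
\rho_\Lambda(\alpha,\beta)=\limsup_{N,T}\frac{r(\Lambda_{N,T};\lfloor\alpha N\rfloor,\lfloor\beta T\rfloor)}{NT},
\qquad R=\min\{\rho_\Lambda(\alpha,\beta),\alpha\beta\gamma\}. \tag{1}
$$

Deleting a row of $\mathbf A$, a row of $\mathbf B$, or an element of $\Omega$ lowers $r$ by at most $b$, $a$, or $1$, respectively. Rounding therefore does not affect (1).

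## IV. Method

We use the sampling scheme of [1] with independent selections.

**Procedure 1 (Subset random sampling).**

1. Put each vertex in $\mathcal I$ with probability $\alpha$.
2. Put each instant in $\mathcal J$ with probability $\beta$.
3. Put each element of $\mathcal I\times\mathcal J$ in $\mathcal S$ with probability $\gamma$.

Let $P_{\mathcal S}$ set the entries outside $\mathcal S$ to zero. We analyze one axis at a time, and treat the other axis as an algebra of coefficients.

A *tracial algebra* is a von Neumann algebra with separable predual and a faithful normal tracial state $\tau$. Write $\operatorname{rk}\Theta$ for the trace of the range projection of $\Theta$, and $E\wedge U$ for the projection onto the intersection of two ranges. For matrices, $\operatorname{rk}$ is the rank divided by the size.

An *$n$-pair* consists of two families of projections $(p_s)_{s\le n}$ and $(c_i)_{i\le n}$ in a tracial algebra. Each family sums to $1$, and every member has trace $1/n$.

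A *Bernoulli $n$-pair* acts on $\ell^2(\mathbb Z)$. The $p_s$ are the Fourier projections onto $n$ sets that partition $\mathbb T$, each a finite union of intervals of total length $1/n$. The $c_i$ project onto $\{j:\varphi_j=i\}$, where the labels $\varphi_j$ are independent and uniform in $[n]$. The trace is $\mathbb E\langle\Theta\delta_0,\delta_0\rangle$.

**Lemma 1.** *Let $E_1,\dots,E_n,M_1,\dots,M_n$ be projections in a tracial algebra $\mathcal N$, with some $M_i=0$. Put $\Theta=(\sum_i c_i\otimes M_i)(\sum_s p_s\otimes E_s)$. For every $n$-pair and every projection $U\in\mathcal N$,*

$$
\operatorname{rk}\Theta\le\frac1n\sum_s\big(\tau(E_s)-\tau(E_s\wedge U)\big)+\frac1n\sum_i\operatorname{rk}(M_iU). \tag{2}
$$

*For a Bernoulli $n$-pair, equality holds for some $U$. Thus Bernoulli pairs maximize $\operatorname{rk}\Theta$ among all $n$-pairs.*

The proof is in Appendix A. The next lemma, proved in Appendix B, handles step 3 of Procedure 1.

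**Lemma 2.** *Let $f$ be a matroid rank function on $[a]\times[b]$ that is invariant under row and column permutations. Let $\Gamma$ contain each element independently with probability $\gamma$. Uniformly in $f$, as $\min\{a,b\}\to\infty$,*

$$
\mathbb Ef(\Gamma)\ge\min\{f([a]\times[b]),\gamma ab\}-o(ab).
$$

These lemmas give the main theorem, proved in Appendix C. Let $n_\sigma$ be the number of singular values of $P_{\mathcal S}|_{W_\Lambda}$ that are at least $\sigma$.

**Theorem 1.** *For every support $\Lambda$, the upper limit in (1) is a limit. On any graph sequence, every separable scheme with rates $(\alpha,\beta,\gamma)$ has rank at most $(R+o(1))NT$ on $W_\Lambda$. Under Assumption 1, Procedure 1 attains this bound stably:*

$$
\lim_{\sigma\downarrow0}\liminf_{N,T}\frac{\mathbb En_\sigma}{NT}
=\lim_{\sigma\downarrow0}\limsup_{N,T}\frac{\mathbb En_\sigma}{NT}=R .
$$

The *rate region* consists of the rates that lose only $o(NT)$ dimensions. Under Assumption 1, it is the same for Procedure 1 as for the best separable schemes, namely

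$$
\rho_\Lambda(\alpha,\beta)=|\Lambda|\quad\text{and}\quad\alpha\beta\gamma\ge|\Lambda|. \tag{3}
$$

We now reconstruct from $\mathbf Y=P_{\mathcal S}(\mathbf X+\mathbf E)$, where $\mathbf E$ is noise. For positions $u,v$, put $\pi(u,v)=\mathbb P(u,v\in\mathcal S)$.

**Procedure 2 (Blind reconstruction at resolution $k$).**

1. Split $\mathbb T^{d+1}$ into cubes $Q$ of side $1/k$. Estimate the energy in each by
$$\hat e_Q=\sum_{u,v}\overline{\mathbf Y(u)}\,P_Q(u,v)\,\mathbf Y(v)/\pi(u,v).$$
2. Let $\hat\Lambda$ be the union of the cubes with $\hat e_Q>k^{-d-5}\sum_{Q'}\hat e_{Q'}$.
3. Return the minimizer $\hat{\mathbf X}$ of $k^2\|P_{\mathcal S}\mathbf Z-\mathbf Y\|_F^2+\|\mathbf Z\|_F^2$ over $\mathbf Z\in W_{\hat\Lambda}$.

Let $\nu(\mathbf X)$ be the largest fraction of $\|\mathbf X\|_F^2$ carried by one row or column. The incoherence assumption of [1], with rank $r_0$, gives $\nu(\mathbf X)\le\max\{\mu_1r_0/N,\mu_2r_0/T\}$. We need only $\nu(\mathbf X)\to0$.

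**Theorem 2.** *Let Assumption 1 hold and fix $\eta>0$. In each case below, for every sufficiently large $k$ there is an $\varepsilon>0$, independent of $N$ and $T$, with the following property. For all large $N,T$, with probability at least $1-\eta$, the stated bound holds for all noise with $\|\mathbf E\|_F\le\varepsilon\|\mathbf X\|_F$.*

*(i) Let $\mathbf X$ be a centered circular Gaussian signal independent of $\mathcal S$. Suppose its covariance satisfies $\Sigma\preceq P_\Lambda$ and $\operatorname{tr}\Sigma\ge cNT$ for a fixed $c>0$. Then*
$$\|\hat{\mathbf X}-\mathbf X\|_F^2\le(|\Lambda|-R+\eta)NT.$$

*(ii) On a torus, suppose (3) holds. Let $\mathbf X$ be any deterministic sequence of nonzero signals with spectrum in a fixed compact subset of the interior of $\Lambda$ and with $\nu(\mathbf X)\to0$. Then*
$$\|\hat{\mathbf X}-\mathbf X\|_F\le\eta\|\mathbf X\|_F.$$

*Conversely, let $\Sigma=P_\Lambda$ in (i). On any graph sequence, every separable scheme with these rates and every decoder have squared error at least $(|\Lambda|-R-\eta)NT$ with probability tending to one.*

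The proof is in Appendix D. For white Gaussian signals on $\Lambda$, the optimal limiting normalized root mean square error is therefore $\sqrt{1-R/|\Lambda|}$. Table I compares the guarantees with earlier ones.

**Table I. Three sampling schemes for FTVGS.**

| | Separate [4] | Critical [5], [6] | Procedures 1 and 2 |
|---|---|---|---|
| Support | known | known | unknown |
| Vertex and instant rates | projection bandwidths | projection bandwidths | any pair with $\rho_\Lambda=\lvert\Lambda\rvert$ |
| Sample rate | their product | $\lvert\Lambda\rvert$ | $\lvert\Lambda\rvert$ |
| Graphs | all | all | Assumption 1 |
| Recovery | exact | exact | asymptotic, as in Theorem 2 |

## V. Examples

We now evaluate $\rho_\Lambda$ analytically for three kinds of support.

*Low-pass supports.* Let $d=1$, and suppose $\Lambda\subset[0,1)^2$ is closed under decreasing either coordinate. A generic $\mathbf A$ equals $\mathbf A_0[\mathbf I\ \ 0]\mathbf R$ with $\mathbf A_0$ invertible and $\mathbf R$ unit upper triangular, and likewise for $\mathbf B$. The triangular factors preserve the space of spectra supported on $\Lambda_{N,T}$. Hence $\rho_\Lambda(\alpha,\beta)=|\Lambda\cap([0,\alpha)\times[0,\beta))|$.

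*Supports with short sections.* The following auxiliary lemma is proved in Appendix E.

**Lemma 3.** *If $\Omega$ has at most $\Delta_1$ elements per column and $\Delta_2$ per row, and $\Delta_1/a+\Delta_2/b\le1$, then $r(\Omega;a,b)=\min\{|\Omega|,ab\}$.*

Suppose the sections of $\Lambda$ at fixed temporal frequency have measure at most $B_1$, and those at fixed graph frequency at most $B_2$. Applying the lemma to the grid cells inside $\Lambda$ gives $\rho_\Lambda=\min\{|\Lambda|,\alpha\beta\}$ whenever $B_1/\alpha+B_2/\beta\le1$.

*Diagonal chains.* In these supports, graph frequency increases with temporal frequency, as it does for a wave. Let $d=1$, $L\ge4$ and $0<w,w'\le1/L$, and put

$$
\Lambda=\bigcup_{l=0}^{L-1}[lw,(l+1)w)\times[lw',(l+1)w'). \tag{4}
$$

Define $x_0=0$ and $x_{j+1}=L/(L-x_j)$. This sequence increases to $x_\infty=(L-\sqrt{L^2-4L})/2$. Let

$$
Q_j=(x_j,x_{j+1})\times(L/x_{j+1},L/x_j),\qquad L/x_0=\infty.
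$$

**Theorem 3.** *For the support (4), let $x=\alpha/w$ and $y=\beta/w'$ lie in $[1,L]$. Then $\rho_\Lambda(\alpha,\beta)=ww'(L-\kappa(x,y))$, where $\kappa$ is symmetric and*

$$
\kappa(x,y)=\frac{(x_{j+1}-x)(L-x_jy)}{x_{j+1}-x_j}\quad\text{on }Q_j. \tag{5}
$$

*Outside the $Q_j$ and their mirror images, $\kappa=\max\{L-xy,0\}$. In particular, a point with $\gamma=1$ and $\alpha\beta=|\Lambda|$ lies in the rate region exactly when $x$ belongs to*

$$
Z_L=\{x_j:j\ge1\}\cup[x_\infty,L/x_\infty]\cup\{L/x_j:j\ge1\}.
$$

The proof is in Appendix F. The same set describes the nonzero scalars that are sums of $L$ orthogonal projections [22].

For $L=5$, the corners occur at $x=1,\frac54,\frac43,\frac{15}{11},\frac{11}8,\dots$ and accumulate at $(5-\sqrt5)/2$. Take $w=w'=1/5$ and $\gamma=1$. Both projection bandwidths are full, yet $(\alpha,\beta)=(0.25,0.8)$ lies in the region at exactly the Landau rate $0.2$. The pair $(0.225,0.9)$ uses more samples, but every separable scheme with these rates loses at least $5\%$ of the signal dimensions in the limit.

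## VI. Conclusions

On tori and on graphs with an asymptotically free eigenbasis, subset random sampling is asymptotically optimal among separable schemes for every Jordan measurable support. Its rate region is (3). For a general support, we characterize $\rho_\Lambda$ as a limit of finite ranks and have no closed form. We give no convergence rates. The converse holds on all graphs, but we have not proved achievability on sparse irregular graphs.

## Appendix A. Proof of Lemma 1

Put $D=\sum_ic_i\otimes M_i$, $\Pi=\sum_sp_s\otimes E_s$ and $\Pi_U=\sum_sp_s\otimes(E_s\wedge U)$. Since $\Pi_U=(1\otimes U)\Pi_U$,

$$
\operatorname{rk}(D\Pi)\le\operatorname{rk}(\Pi-\Pi_U)+\operatorname{rk}(D(1\otimes U)).
$$

This is (2).

For equality we use the dimension of Hilbert $\mathcal N$-modules [23, Ch. 1]. It has three properties that we need.

- The closed range of a bounded module map has the same dimension as the orthogonal complement of its kernel.
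- Dimension is monotone, and nested closed submodules of equal finite dimension coincide.
- Closed right submodules of $L^2(\mathcal N)$ are the ranges of projections in $\mathcal N$. We identify the two.

*Step 1: evaluation and division.* For a Bernoulli pair, let $W\subset\ell^2(\mathbb Z;L^2(\mathcal N))$ be the range of $\Pi$. The Fourier transform identifies $W$ with a finite sum $\bigoplus_lL^2(K_l;E^l)$. Here the $K_l$ are disjoint subintervals of $[0,1)$, and each $E^l$ is one of the $E_s$. For $z\in\mathbb R$, define

$$
\operatorname{ev}_zx=\Big(\int_{K_l}\hat x(\theta)e^{2\pi\mathrm iz\theta}\,d\theta\Big)_l\in\bigoplus_lE^l .
$$

For an integer $j$, the value $x(j)$ is the sum of the components of $\operatorname{ev}_jx$.

Let $\zeta=(\mathrm i/2\pi)\,d/d\theta$, with domain $\bigoplus_lH^1_0(K_l;E^l)$. This is a closed operator, and integration by parts gives $\operatorname{ev}_z\zeta x=z\operatorname{ev}_zx$. Moreover,

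$$
(\zeta-z)\hat x=\frac{\mathrm i}{2\pi}e^{-2\pi\mathrm iz\theta}\big(e^{2\pi\mathrm iz\theta}\hat x\big)'.
$$

The Poincaré inequality gives $\|(\zeta-z)x\|\ge\|x\|/2\pi$. Integrating on each $K_l$ shows that the range of $\zeta-z$ is exactly $\ker\operatorname{ev}_z$.

*Step 2: a constant defect number.* Fix the labels and put

$$
H=\{x\in W:M_{\varphi_j}x(j)=0\text{ for all }j\},\qquad
G_z=(\zeta-z)(H\cap\operatorname{dom}\zeta).
$$

Since $(\zeta x)(j)=jx(j)$, we have $G_z\subset H$. The submodule $G_z$ is closed, because $\zeta-z$ is closed and bounded below.

We follow the classical argument for constancy of defect numbers [24, Ch. 2]. Let $|z-z'|<1/2\pi$, and suppose $y=(\zeta-z')x\in G_{z'}$ is orthogonal to $G_z$. Then

$$
\|y\|^2=\langle y,(z-z')x\rangle\le2\pi|z-z'|\,\|y\|^2,
$$

so $y=0$. Orthogonal projection thus maps $H\ominus G_z$ injectively into $H\ominus G_{z'}$. By symmetry the two have equal dimension. Hence $\delta(\varphi)=\dim(H\ominus G_z)$ does not depend on $z\in\mathbb R$.

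Call $z$ *unobserved* if $z\notin\mathbb Z$, or if $z\in\mathbb Z$ and $M_{\varphi_z}=0$. For such $z$ we have $G_z=H\cap\ker\operatorname{ev}_z$. Indeed, if $(\zeta-z)x\in H$, then $(j-z)M_{\varphi_j}x(j)=0$ for all $j$, which forces $x\in H$. Therefore

$$
\dim\overline{\operatorname{ev}_zH}=\delta(\varphi)<\infty\quad\text{for every unobserved }z. \tag{6}
$$

*Step 3: a zero-one law.* The projection onto $H$ is a strong limit of projections that depend on finitely many labels. It and the range projections used below are therefore measurable. Shifting the labels replaces $\operatorname{ev}_z$ by $\operatorname{ev}_{z+1}$. By (6) and ergodicity, $\delta$ is almost surely constant.

Fix a label $i_0$ with $M_{i_0}=0$. For finite $F\subset\mathbb Z$, let $H_F$ be the space $H$ after all labels in $F$ are changed to $i_0$. The law of the changed labels is absolutely continuous with respect to the original law. Almost surely, then, all $H_F$ have the same defect number.

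For $F\ni0$, the modules $\overline{\operatorname{ev}_0H_F}$ increase with $F$. By (6) they have equal finite dimension, so they coincide. Consequently

$$
U=\overline{\{x(0):x\in H_F\}}
$$

does not depend on $F\ni0$. For every such $F$, it is a function of the labels outside $F$. Kolmogorov's zero-one law, applied to countably many matrix coefficients, shows that $U$ is deterministic. By stationarity, almost surely,

$$
\overline{\{x(j):x\in H_F\}}=U\quad\text{for all finite }F\text{ and all }j\in F. \tag{7}
$$

*Step 4: the rank.* Since $H_F\subset H_{F\cup\{j\}}$, (7) shows that every element of $H_F$ takes all its values in $U$. So $H_F$ lies in $W_U=W\cap\ell^2(\mathbb Z;U)$, the range of $\Pi_U$. Taking $F=\emptyset$, we see that $D$ has the same kernel on $W$ and on $W_U$. Rank-nullity in the tensor product algebra gives

$$
\operatorname{rk}(D\Pi)=\operatorname{rk}(\Pi-\Pi_U)+\operatorname{rk}(D\Pi_U).
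$$

For $x\in H_{\{j\}}$, the sequence $Dx$ is supported at $j$. By (7), $\overline{DW_U}=\bigoplus_j\overline{M_{\varphi_j}U}$. The projection onto this space has trace $n^{-1}\sum_i\operatorname{rk}(M_iU)$. This gives equality in (2). ∎

## Appendix B. Proof of Lemma 2

Let $\Gamma_t$ be the random set of density $t$, and fix a position $u$. Let $h(t)$ be the probability that $u$ is outside the matroid closure of $\Gamma_t\setminus\{u\}$. The function $h$ is nonincreasing. Differentiating in $t$ and using symmetry gives

$$
\mathbb Ef(\Gamma_\gamma)=ab\int_0^\gamma h,\qquad f([a]\times[b])=ab\int_0^1h .
$$

Let $I_v(t)$ be the probability that $v$ is pivotal for the event defining $h$. The event is monotone, so its covariance with $1_{\{v\in\Gamma_t\}}$ is $-t(1-t)I_v$. Bessel's inequality gives $t(1-t)\sum_vI_v^2\le1$. Under the stabilizer of $u$, each $v\ne u$ has an orbit of size at least $\min\{a,b\}-1$. Hence $\max_vI_v\to0$ uniformly on compact subsets of $(0,1)$.

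Talagrand's inequality for monotone events [25] states that, for a universal $c>0$,

$$
|h'|\ge c\,h(1-h)\log(1/\max_vI_v).
$$

Since $\int_0^1|h'|\le1$, it follows that $\int_0^1h(1-h)=o(1)$.

If $h(\gamma)\ge1/2$, then $1-h\le2h(1-h)$ on $[0,\gamma]$, so $\int_0^\gamma h=\gamma-o(1)$. Otherwise $h\le2h(1-h)$ on $[\gamma,1]$, so $\int_0^\gamma h=\int_0^1h-o(1)$. ∎

## Appendix C. Proof of Theorem 1

Absorbing the Fourier bases into $\mathbf A$ and $\mathbf B$ gives the bound for separable schemes. The ratios $|\mathcal I|/N$, $|\mathcal J|/T$ and $|\mathcal S|/NT$ converge in probability to $\alpha$, $\beta$ and $\alpha\beta\gamma$. Hence $\limsup\mathbb En_\sigma/NT\le R$.

For the lower bound, define for $\epsilon>0$

$$
g_\epsilon(x)=\frac{\log(1+x/\epsilon)}{\log(1+1/\epsilon)},\qquad
\Phi_\epsilon(S,\Lambda)=\operatorname{tr}g_\epsilon(P_SP_\Lambda P_S).
$$

On $[0,1]$ we have $0\le g_\epsilon\le1$, and $g_\epsilon\to1_{\{x>0\}}$ as $\epsilon\downarrow0$. The function $\Phi_\epsilon$ increases with $\Lambda$. It is submodular in $S$, being a multiple of the logarithm of a principal minor of $1+P_\Lambda/\epsilon$.

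*Step 1: cells and labels.* Choose $(n_1,n_2)=(\ell^d,n_2)$ along a sequence that attains the upper limit in (1). Split $\mathbb T^d$ into $n_1$ equal cubes and $\mathbb T$ into $n_2$ equal intervals. Denote their Fourier projections by $p_s$ and $p'_t$. Let $\Omega\subset[n_1]\times[n_2]$ index the product cells contained in $\Lambda$. By Jordan measurability, $\Omega$ differs from $\Lambda_{n_1,n_2}$ in $o(n_1n_2)$ positions. We keep $n_1,n_2$ fixed until Step 5.

Give the instants independent uniform labels in $[n_2]$. In case (b), label the vertices likewise in $[n_1]$. In case (a), give the residues modulo $m$ independent uniform labels in $[n_1]$, and give vertex $v$ the label of

$$
h(v)=v_1+\ell v_2+\dots+\ell^{d-1}v_d\pmod m.
$$

Denote the vertex and instant label projections by $c_i$ and $c'_j$.

*Step 2: selecting whole label classes is no better.* Let $f$ be submodular on $[q]$, and let $B$ contain each element independently with probability $t$. Adding elements in order gives

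$$
f(B)-f(\emptyset)\ge\sum_{i\in B}\big(f([i])-f([i-1])\big).
$$

This yields the standard inequality $\mathbb Ef(B)\ge tf([q])+(1-t)f(\emptyset)$.

Condition on the labels. Apply the inequality successively to each class of vertices, each class of instants, and the thinning variables in each product of two classes. Each application replaces independent selections by one common selection. Therefore

$$
\mathbb E\Phi_\epsilon(\mathcal S,\Lambda)\ge\mathbb E\operatorname{tr}g_\epsilon(\Theta_\Gamma\Theta_\Gamma^*),\qquad
\Theta_\Gamma=\Big(\sum_{(i,j)\in\Gamma}c_i\otimes c'_j\Big)\Big(\sum_{(s,t)\in\Omega}p_s\otimes p'_t\Big). \tag{8}
$$

Here $\Gamma$ is the output of Procedure 1 on $[n_1]\times[n_2]$, independent of the labels.

*Step 3: the limiting pairs.* Approximate the interval indicators in $L^2$ by bounded trigonometric polynomials. Words in the resulting filters and the label projections have finite range. For large $T$, their expected normalized traces equal those on $\mathbb Z$. So the moments of $(p',c')$ converge to those of a Bernoulli $n_2$-pair.

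In case (b), $(p,c)$ converges to a free $n_1$-pair. In case (a), the preceding approximation gives the corresponding model on $\mathbb Z^d$. Use the coordinates $(h(v),v_2,\dots,v_d)$ there, and Fourier transform the last $d-1$ of them. The model becomes an average, over $\xi_2,\dots,\xi_d$, of models on $\mathbb Z$ with bands

$$
\{\theta:(\theta,\ell\theta+\xi_2,\dots,\ell^{d-1}\theta+\xi_d)\in\text{cube }s\}.
$$

Each band is a finite union of intervals. Multiplication by $\ell$ sends the uniform law on an arc of length $1/\ell$ to the uniform law on $\mathbb T$. By induction, each band has measure $\ell^{-d}$. The graph model is thus an average of Bernoulli $n_1$-pairs, and its ranks are the averages of theirs.

The two axes are independent, so expected traces of tensor words factor. Approximating $g_\epsilon$ by polynomials and then letting $\epsilon\downarrow0$ in (8) gives

$$
\liminf_{\epsilon\downarrow0}\liminf_{N,T}\frac{\mathbb E\Phi_\epsilon(\mathcal S,\Lambda)}{NT}\ge\mathbb E_\Gamma\operatorname{rk}\Theta_\Gamma, \tag{9}
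$$

where $\Theta_\Gamma$ is now formed from the limiting pairs.

*Step 4: comparison with generic matrices.* Let $f(\Gamma)$ be the generic rank of the submatrix of $\mathbf U\otimes\mathbf V$ with rows $\Gamma$ and columns $\Omega$, where $\mathbf U,\mathbf V$ are square of sizes $n_1,n_2$. Unitary matrices are Zariski dense, so we may take $\mathbf U,\mathbf V$ unitary. The matrix $\mathbf U$ defines the finite pair $(\mathbf e_s\mathbf e_s^*,\ \mathbf U^*\mathbf e_i\mathbf e_i^*\mathbf U)$, and similarly for $\mathbf V$.

Suppose $\Gamma$ has an empty row and an empty column. Apply Lemma 1 in time, with coefficients

$$
E_t=\sum_{s:(s,t)\in\Omega}p_s,\qquad M_j=\sum_{i:(i,j)\in\Gamma}c_i .
$$

It shows that replacing the time pair by the finite pair of $\mathbf V$ cannot increase the rank.

Next replace the graph pair by the finite pair of $\mathbf U$. The coefficients are now $n_2\times n_2$ matrices. In case (a), Lemma 1 again shows that the rank cannot increase.

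In case (b) we use the comparison theorem of [17]. It states that, among self-adjoint tuples in tracial algebras with prescribed individual distributions, a free tuple maximizes the rank of every matrix of noncommutative polynomials. Apply it to $\sum_ss\,p_s$ and $\sum_ii\,c_i$, of which the projections are polynomials.

In both cases, $\operatorname{rk}\Theta_\Gamma\ge f(\Gamma)/(n_1n_2)$.

*Step 5: conclusion.* Let $n_1,n_2\to\infty$ along the chosen sequence. Since $\alpha,\beta<1$, the set $\Gamma$ has an empty row and an empty column with probability tending to one.

Condition on its $a$ selected rows and $b$ selected columns. On their product, $f$ satisfies the hypothesis of Lemma 2 and has total rank $r(\Omega;a,b)$. Also $a/n_1\to\alpha$ and $b/n_2\to\beta$ in probability. Thus $\mathbb Ef(\Gamma)\ge(R-o(1))n_1n_2$, and the left side of (9) is at least $R$.

Finally, $\Phi_\epsilon(\mathcal S,\Lambda)\le n_\sigma+NTg_\epsilon(\sigma^2)$. Letting $N,T\to\infty$, then $\sigma\downarrow0$, and then $\epsilon\downarrow0$ proves the lower bound.

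On a torus with $\gamma=1$, we have $R=\rho_\Lambda$ and $n_\sigma\le r(\Lambda_{N,T};|\mathcal I|,|\mathcal J|)$. The lower limit in (1) is therefore at least $\rho_\Lambda$, so the limit exists. ∎

## Appendix D. Proof of Theorem 2

Norms of signals are Frobenius norms. Constants $C$ depend only on the rates.

*Step 1: the energy estimates.* Condition on the graph and on $\mathbf X$, and scale so that $\|\mathbf X\|=1$. Let $K_Q(u,v)=P_Q(u,v)/\pi(u,v)$. The value $\pi(u,v)$ depends only on whether $u,v$ share a row or a column. So $K_Q$ is a fixed linear combination of $P_Q$ and its row-block, column-block and diagonal parts. Hence $\|K_Q\|\le C$.

Without noise, $\mathbb E\hat e_Q=e_Q:=\|P_Q\mathbf X\|^2$. Resampling one selection variable changes $\mathbf Y$ on a single row, column or entry $A$. It changes $\hat e_Q$ by at most

$$
2\|P_A\mathbf X\|\,\|P_AK_Q\mathbf Y\|+C\|P_A\mathbf X\|^2 .
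$$

Each of the three kinds of sets partitions the matrix, and $\|P_A\mathbf X\|^2\le\nu(\mathbf X)$. The Efron–Stein inequality gives $\operatorname{Var}\hat e_Q\le C\nu(\mathbf X)$. Noise changes $\hat e_Q$ by at most $C\varepsilon$ when $\varepsilon\le1$.

Put $t=k^{-d-5}$ and choose $\varepsilon\le k^{-2}$ small enough. If $\nu(\mathbf X)\to0$, then with probability tending to one, $|\hat e_Q-e_Q|\le t/4$ for all $Q$ and all admissible noise. On this event $\sum_Q\hat e_Q\in[1/2,3/2]$. Every retained cube has $e_Q>0$, and every discarded cube has $e_Q\le2t$. So $\mathbf X_{\rm out}=(1-P_{\hat\Lambda})\mathbf X$ has norm at most $\sqrt2k^{-2}$.

*Step 2: the regression error.* For a frequency set $\Lambda'$, let

$$
C_{\Lambda'}=P_{\Lambda'}(1+k^2P_{\Lambda'}P_{\mathcal S}P_{\Lambda'})^{-1}P_{\Lambda'} .
$$

We have $0\preceq C_{\Lambda'}\preceq1$. This operator increases with $\Lambda'$, because

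$$
\langle C_{\Lambda'}\mathbf X,\mathbf X\rangle=\max_{\mathbf Z\in W_{\Lambda'}}\big(2\operatorname{Re}\langle\mathbf X,\mathbf Z\rangle-\|\mathbf Z\|^2-k^2\|P_{\mathcal S}\mathbf Z\|^2\big).
$$

For fixed $\hat\Lambda$, the regression map $\mathcal R:\mathbf Y\mapsto\hat{\mathbf X}$ has norm at most $\max_sk^2s/(1+k^2s^2)=k/2$. Also

$$
\mathbf X-\hat{\mathbf X}=C_{\hat\Lambda}\mathbf X+\mathbf X_{\rm out}-\mathcal RP_{\mathcal S}(\mathbf X_{\rm out}+\mathbf E).
$$

Let $\Lambda'$ contain every cube with $e_Q>0$. On the event of Step 1, after undoing the scaling,

$$
\|\mathbf X-\hat{\mathbf X}\|\le\langle C_{\Lambda'}\mathbf X,\mathbf X\rangle^{1/2}+4\|\mathbf X\|/k. \tag{10}
$$

For every $\sigma>0$,

$$
\dim W_\Lambda-\operatorname{rank}(P_{\mathcal S}P_\Lambda)\le\operatorname{tr}C_\Lambda\le\dim W_\Lambda-n_\sigma+\frac{NT}{1+k^2\sigma^2}.
$$

The left side is at least $(|\Lambda|-R-o(1))NT$ with probability tending to one. Theorem 1 bounds the expectation of the right side. Together these give

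$$
\lim_{k\to\infty}\limsup_{N,T}\mathbb E\Big|\frac{\operatorname{tr}C_\Lambda}{NT}-(|\Lambda|-R)\Big|=0. \tag{11}
$$

*Step 3: Gaussian signals.* With probability tending to one, $cNT/2\le\|\mathbf X\|^2\le2NT$. Since $\Sigma\preceq1$, chi-square tails bound all row energies by $O(T+\log N)$ and all column energies by $O(N+\log T)$. Thus $\nu(\mathbf X)\to0$ in probability.

Let $\Lambda'$ be the union of the cubes meeting $\Lambda$. Given the graph and $\mathcal S$, the quadratic form in (10) has mean at most $\operatorname{tr}C_{\Lambda'}$ and variance at most $NT$. Eigenvalue interlacing gives

$$
\operatorname{tr}C_{\Lambda'}\le\operatorname{tr}C_\Lambda+\dim W_{\Lambda'}-\dim W_\Lambda .
$$

Since $|\Lambda'\setminus\Lambda|\to0$ as $k\to\infty$, (10) and (11) prove (i).

*Step 4: deterministic signals.* Choose a fixed neighborhood $\Lambda'$ of the compact set, and a ball $B$ around $0$, with $\Lambda'+B\subset\Lambda$. For large $k$, the set $\Lambda'$ contains every cube with $e_Q>0$.

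The law of $\mathcal S$ is translation invariant. So $\mathbb EC_{\Lambda'}$ is diagonal in the JFT basis, with entries $c_{\Lambda'}(\omega)$. Modulation by a grid frequency $h$ commutes with $P_{\mathcal S}$. For such $h\in B$, monotonicity gives

$$
c_{\Lambda'}(\omega)=c_{\Lambda'+h}(\omega+h)\le c_\Lambda(\omega+h).
$$

The ball contains at least $|B|NT/2$ grid frequencies for large $N,T$. Averaging over them yields

$$
\mathbb E\langle C_{\Lambda'}\mathbf X,\mathbf X\rangle\le\frac{2\,\mathbb E\operatorname{tr}C_\Lambda}{|B|NT}\,\|\mathbf X\|^2 .
$$

Here $R=|\Lambda|$. Markov's inequality, (10) and (11) prove (ii).

*Step 5: the converse.* The kernel of a separable scheme on $W_\Lambda$ has dimension $q\ge(|\Lambda|-R-o(1))NT$. When $\Sigma=P_\Lambda$, the component of $\mathbf X$ in that kernel is a standard Gaussian independent of the observations. Its squared distance from any fixed vector stochastically dominates its squared norm. That squared norm is $q+o(NT)$ in probability. ∎

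## Appendix E. Proof of Lemma 3

We may assume $\Omega\ne\emptyset$. Delete elements, or add elements in new rows and columns, until $|\Omega|=ab$. It suffices to prove full rank for this pattern, which we regard as a subset of $[N]\times[T]$. Increase $\Delta_1$, as a real number, until $x=\Delta_1/a$ and $y=\Delta_2/b$ satisfy $x+y=1$.

Let the columns $v_s\in\mathbb C^a$ of $\mathbf A$ and $w_t\in\mathbb C^b$ of $\mathbf B$ have algebraically independent entries over $\mathbb Q$. If the rank is less than $ab$, some matrix $\mathbf M$ of rank $m\ge1$ satisfies $v_s^{\mathsf T}\mathbf Mw_t=0$ on $\Omega$. By symmetry, assume $y(b-m)\ge x(a-m)$.

Write $\mathbf M=\mathbf G^{\mathsf T}\mathbf H$, with $\mathbf G\in\mathbb C^{m\times a}$ in reduced row echelon form. Rescale $\mathbf M$ so that one entry of $\mathbf H$ is $1$. Put $\tilde v_s=\mathbf Gv_s$ and $\tilde w_t=\mathbf Hw_t$, and define

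$$
D_1=mN-\operatorname{trdeg}(\tilde v),\qquad D_2=mT-\operatorname{trdeg}(\tilde w\mid\tilde v).
$$

The matrices $\mathbf G$ and $\mathbf H$ have at most $m(a-m)$ and $mb-1$ free entries. Each $v_s$ is determined by $\mathbf G$, $\tilde v_s$ and $a-m$ further coordinates, and similarly for $w_t$. Algebraic independence therefore gives

$$
D_1\le m(a-m),\qquad D_1+D_2\le m(a-m)+mb-1. \tag{12}
$$

Suppose column $t$ of $\Omega$ has $d_t$ elements, and that their vectors $\tilde v_s$ span a space of dimension $e_t$. The vector $\tilde w_t$ annihilates this space, so $D_2\ge\sum_te_t$.

Put $\delta_s=m-\operatorname{trdeg}(\tilde v_s\mid\tilde v_1,\dots,\tilde v_{s-1})\ge0$, so that $D_1=\sum_s\delta_s$. The $m\times d_t$ matrices of rank $e_t$ have codimension $(d_t-e_t)(m-e_t)$. By the chain rule, this is at most $\sum_{s:(s,t)\in\Omega}\delta_s$. Summing over $t$, as in Shearer's inequality, gives

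$$
\Delta_2D_1\ge\sum_t(d_t-e_t)(m-e_t).
$$

Let $\lambda=yb/(x(a-m)+ym)\ge1$ and $Z=\lambda m(a-m)+mb$. The convex quadratic

$$
\phi(e)=\lambda(\Delta_1-e)(m-e)/\Delta_2+e
$$

has its minimum at $e=xm$, with value $\Delta_1Z/(ab)$. For $d_t>0$, take $e=e_t\Delta_1/d_t\in[e_t,\Delta_1]$. Then

$$
\lambda(d_t-e_t)(m-e_t)/\Delta_2+e_t\ge\frac{d_t}{\Delta_1}\phi(e)\ge\frac{d_tZ}{ab}.
$$

Summing gives $\lambda D_1+D_2\ge Z$. But (12) gives $(\lambda-1)D_1+(D_1+D_2)\le Z-1$, a contradiction. ∎

## Appendix F. Proof of Theorem 3

For $L$ blocks of size $g\times h$, consider the generic map

$$
\bigoplus_{l=1}^L\mathbb C^g\otimes\mathbb C^h\to\mathbb C^a\otimes\mathbb C^b,\qquad
(\mathbf F_l)\mapsto\sum_l\mathbf A_l\mathbf F_l\mathbf B_l^{\mathsf T}. \tag{13}
$$

Let $g,h\to\infty$ with $a/g\to x$ and $b/h\to y$. Denote the limiting dimensions of its kernel and cokernel, divided by $gh$, by $\kappa$ and $\kappa'$. They exist for all $x,y>0$, by Theorem 1 applied to (4) with small $w,w'$.

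Both functions are continuous and symmetric, and $\kappa'-\kappa=xy-L$. In each variable, $\kappa$ is nonincreasing and $\kappa'$ is nondecreasing. Also $\rho_\Lambda=ww'(L-\kappa)$.

*Step 1: reflection.* Let $a<Lg$ and $b>h$. Then $\mathbf A=[\mathbf A_1\cdots\mathbf A_L]$ is onto and each $\mathbf B_l$ is injective. In $V=\bigoplus_l\mathbb C^g\otimes\mathbb C^b$, put

$$
V_1=\bigoplus_l\mathbb C^g\otimes\operatorname{ran}\mathbf B_l,\qquad V_2=\ker\mathbf A\otimes\mathbb C^b .
$$

The kernel and cokernel of (13) are $V_1\cap V_2$ and $V/(V_1+V_2)$. The map $V_2\to V/V_1$ has the same kernel and cokernel. Its transpose has the form (13), with $(g,h,a,b)$ replaced by $(g,b-h,Lg-a,b)$.

This replacement is an involution, and generic data minimize both the kernel and the cokernel. So it exchanges their generic dimensions. Swapping the two axes and normalizing gives

$$
\kappa\Big(\frac y{y-1},\,L-x\Big)=\frac{\kappa'(x,y)}{y-1}\qquad(x<L,\ y>1). \tag{14}
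$$

*Step 2: induction on the rectangles.* On $Q_0$, each $\mathbf A_l$ is onto and $[\mathbf B_1\cdots\mathbf B_L]$ is injective. The rank is $aLh$, so $\kappa=L(1-x)$. This is (5) for $j=0$.

If (5) holds on $Q_j$, then on that rectangle

$$
\kappa'=\kappa+xy-L=\frac{(x-x_j)(x_{j+1}y-L)}{x_{j+1}-x_j}.
$$

The map $(x,y)\mapsto(x',y')=(y/(y-1),L-x)$ sends $Q_j$ onto $Q_{j+1}$. The recursion for $x_j$ gives

$$
L-x_{j+1}y'=x_{j+1}(x-x_j),\qquad
x_{j+2}-x'=\frac{x_{j+1}y-L}{(L-x_{j+1})(y-1)},
$$

$$
x_{j+2}-x_{j+1}=\frac{x_{j+1}(x_{j+1}-x_j)}{L-x_{j+1}}.
$$

Substituting these in (14) proves (5) on $Q_{j+1}$.

*Step 3: the remaining points.* We claim that $\kappa=\kappa'=0$ at $(z,L/z)$ for every $z\in Z_L$. For $z=x_j$ and $z=L/x_j$, this follows from (5), continuity and symmetry. For $z\in[x_\infty,L/x_\infty]$, we have $1/z+z/L\le1$, so Lemma 3 applies.

A point $(x,y)\in[1,L]^2$ lies in some $Q_j$ or its mirror image exactly when $x$ and $L/y$ lie in the same component of $[1,L]\setminus Z_L$. At any other point, some $z\in Z_L$ lies between $x$ and $L/y$.

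If $xy\ge L$, then $(x,y)\ge(z,L/z)$ coordinatewise, so $\kappa(x,y)=0$. If $xy\le L$, then $(x,y)\le(z,L/z)$, so $\kappa'(x,y)=0$ and $\kappa=L-xy$. Since (5) is positive on $Q_j$, the last assertion of the theorem follows. ∎

## References

[1] H. Sheng, Q. Shu, H. Feng, and B. Hu, "Subset random sampling of finite time-vertex graph signals," arXiv:2410.22731, 2024.

[2] H. Sheng, Q. Shu, H. Feng, and B. Hu, "Subset random sampling and reconstruction of finite time-vertex graph signals," arXiv:2508.21415, 2025.

[3] F. Grassi, A. Loukas, N. Perraudin, and B. Ricaud, "A time-vertex signal processing framework," *IEEE Trans. Signal Process.*, vol. 66, 2018.

[4] G. Ortiz-Jiménez, M. Coutino, S. P. Chepuri, and G. Leus, "Sampling and reconstruction of signals on product graphs," in *Proc. IEEE GlobalSIP*, 2018.

[5] J. Yu, X. Xie, H. Feng, and B. Hu, "On critical sampling of time-vertex graph signals," arXiv:1909.02692, 2019.

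[6] H. Sheng, H. Feng, J. Yu, F. Ji, and B. Hu, "Sampling theory of jointly bandlimited time-vertex graph signals," arXiv:2508.21412.

[7] H. J. Landau, "Necessary density conditions for sampling and interpolation of certain entire functions," *Acta Math.*, vol. 117, 1967.

[8] R. Venkataramani and Y. Bresler, "Multiple-input multiple-output sampling: necessary density conditions," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[9] P. Feng and Y. Bresler, "Spectrum-blind minimum-rate sampling and reconstruction of multiband signals," in *Proc. IEEE ICASSP*, 1996.

[10] M. Mishali and Y. C. Eldar, "Blind multiband signal reconstruction: compressed sensing for analog signals," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[11] A. Olevskii and A. Ulanovskii, "Universal sampling and interpolation of band-limited signals," *Geom. Funct. Anal.*, vol. 18, 2008.

[12] R. Lyons, "Determinantal probability measures," *Publ. Math. IHÉS*, vol. 98, 2003.

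[13] J. Brakensiek, M. Dhar, J. Gao, S. Gopi, and M. Larson, "Rigidity matroids and linear algebraic matroids with applications to matrix completion and tensor codes," arXiv:2405.00778, 2024.

[14] J. Brakensiek, Y. Chen, M. Dhar, and Z. Zhang, "From random to explicit via subspace designs with applications to local properties of codes," preprint, 2025.

[15] I. Klep, V. Vinnikov, and J. Volčič, "Multipartite rational functions," *Doc. Math.*, vol. 25, 2020.

[16] M. Fortin and C. Reutenauer, "Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank," *Sém. Lothar. Combin.*, vol. 52, 2004.

[17] O. Arizmendi, G. Cébron, R. Speicher, and S. Yin, "Universality of free random variables: atoms for non-commutative rational functions," *Adv. Math.*, vol. 443, 2024.

[18] S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. Şaşoğlu, and R. Urbanke, "Reed–Muller codes achieve capacity on erasure channels," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

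[19] I. N. Bernstein, I. M. Gel'fand, and V. A. Ponomarev, "Coxeter functors and Gabriel's theorem," *Russian Math. Surveys*, vol. 28, 1973.

[20] A. Schofield, "General representations of quivers," *Proc. London Math. Soc.*, vol. 65, 1992.

[21] G. W. Anderson, A. Guionnet, and O. Zeitouni, *An Introduction to Random Matrices*. Cambridge Univ. Press, 2010.

[22] S. A. Kruglyak, V. I. Rabanovich, and Yu. S. Samoilenko, "On sums of projections," *Funct. Anal. Appl.*, vol. 36, 2002.

[23] W. Lück, *$L^2$-Invariants: Theory and Applications to Geometry and K-Theory*. Springer, 2002.

[24] K. Schmüdgen, *Unbounded Self-adjoint Operators on Hilbert Space*. Springer, 2012.

[25] M. Talagrand, "On Russo's approximate zero-one law," *Ann. Probab.*, vol. 22, 1994.
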